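\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{\bf Feasible travel time offers of a CAV fleet can be honoured\\
with a lag that does not grow with the fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator of connected autonomous vehicles (CAVs) promises an individual
mean travel time to each member of a fixed group of drivers sharing an origin
and a destination. For deterministic routing, Jamr\'oz, Kucharski and Watling
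characterized the offers that can be met in the limit of infinitely many days.
We prove that the same condition gives a guarantee on every day. If $D$ is the
difference between the slowest and the fastest route in use, the drivers can be
assigned so that, for every $J$, each driver's total travel time over the first
$J$ days is within $\frac32D$ of $J$ times the offer. The route flows are exact
every day, and the constant does not depend on the number of drivers, routes or
days. For mixed routing with finitely many flow patterns, every feasible offer
can be split into targets, one per pattern, which are tracked online within
$2D$ along every sequence of patterns; here $D$ is the largest difference
within a pattern. Neither constant can be replaced by a number below $1$. The
proof constructs a network of pairwise exchanges in which every driver meets at
most four exchanges on average.
\end{abstract}

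\section{Introduction}

A mean travel time is delivered one day at a time. A driver who joins a fleet
of CAVs in place of using a human-driven vehicle (HDV) is sent along a fast
route on some days and a slow one on others, and can judge the operator's
promise only by the trips made so far. The operator cannot compensate drivers
independently, since the flow on every route is fixed by its strategy. A fast
trip given to one driver is taken from another.

Jamr\'oz, Kucharski and Watling \cite{JKW} call a list of such promises an
\emph{offer profile}. Their main theorem \cite[Theorem 4.3]{JKW} concerns
deterministic routing. It says that a profile with the correct total is feasible
exactly when no group of $k$ drivers is promised less than the total time of the
$k$ fastest places on the routes. A feasible profile is then realized
asymptotically, with no rate \cite[Proposition 3.7]{JKW}, and the choice of good
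daily assignments for unequal offers is left open \cite[Open Problem 3.11]{JKW}.
For mixed routing, where the flows are drawn at random every day, they show how
to check an offer that has already been split among the flow patterns
\cite[Remark 4.6]{JKW}.

In this paper we strengthen the feasibility theorem from a statement about a
limit to a bound valid on every day. The set of drivers is fixed, and travel
times are determined by the day's flow pattern. Let $D$ be the largest
same-day difference between routes used by the fleet. We call the accumulated
difference between experienced and targeted travel time the \emph{lag}.
Theorem~\ref{Th_main} shows the following.
\begin{itemize}
\item Under deterministic routing every feasible profile can be delivered with
lag at most $\frac32D$, for all drivers and days at once.
\item Under mixed routing with finitely many patterns, every feasible profile
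has a split into pattern-wise targets that can be delivered with lag at most
$2D$. This holds for every sequence of patterns and uses no knowledge of future
days.
\end{itemize}
With $n$ drivers a lag of $(1-1/n)D$ can be unavoidable. Thus, for worst-case lag
and an operator free to choose its assignment plan, the open problem of
\cite{JKW} is resolved up to a factor of $\frac32$. We do not determine the best
constants.

Section~\ref{Sec_model} sets up the model. Section~\ref{Sec_networks} introduces
exchange networks and bounds the lag they produce. Section~\ref{Sec_greedy}
constructs shallow networks and proves the main theorem.
Section~\ref{Sec_discount} applies it to market share, Section~\ref{Sec_examples}
gives examples, and Section~\ref{Sec_discussion} lists the remaining questions.
Infinitesimal drivers are treated in the Appendix.

\subsection{Background}

The deterministic criterion of \cite{JKW} is the majorization order of Hardy,
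Littlewood and P\'olya \cite{HLP,MOA}. Its mixed version, recorded below, is a
standard consequence of the fact that sums of permutahedra are permutahedra. Our
contribution is the bound on the lag. Such a bound is relevant to the market
model of \cite{JGK}, in which drivers lose trust in a fleet when their
experience departs from its offers.

Bounds independent of $n$ are known in two special situations. The first is that
of \emph{equal offers}. For deterministic routing, Hoffmann, Bujak, Jamr\'oz and
Kucharski \cite[Proposition 2.15]{Hoffmann} obtain lag at most $D$.
Niles-Weed, Sadovsky and Shkrob \cite{NSS} balance zero-sum vectors online by
permuting their coordinates, which corresponds to equal offers with varying
daily times. The second is that of \emph{two distinct travel times}. Here lag at
most $D$ follows from proportionate-fair scheduling \cite{Baruah}, and from the
chairman assignment theorem \cite{Tijdeman} when one of the two routes carries a
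single vehicle. Liu and Reis \cite{LiuReis} extend the latter to daily weights
known in advance.

For arbitrary offers and travel times, the bounds we know of grow with the
instance. The theorem of B\'ar\'any and Grinberg \cite{BG} gives $O(nD)$. In the
equivalent problem of delivering exposure by repeated rankings, Kletti, Renders
and Loiseau \cite{Kletti} alternate between at most $n$ permutations using a
balanced word, with a guarantee that depends on $n$. Related prefix rounding for
matroid bases loses a logarithm \cite{BLRT}. Moreover, if an adversary chooses
the targets day by day, an online lag of order $D\log n$ is unavoidable
\cite{CNP}. It is therefore essential below that the operator chooses the split.

Our proof uses several known ideas. Factoring a majorization into $n-1$ pairwise
averagings, or $T$-transforms, is classical \cite{HLP,MOA}. Propagating rounding
errors linearly through a circuit is the local divergence method of Rabani,
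Sinclair and Wanka \cite{RSW}. Serving one driver from two adjacent places and
merging what remains is the composite processor step of Gonzalez and Sahni
\cite{GS}, and pairing drivers with comparable offers resembles Huffman's
construction \cite{Huffman}. The new step, Proposition~\ref{Prop_depth}, is that
the averagings can always be chosen so that every driver meets a bounded number
of them on average.

\section{Model formulation and research questions}
\label{Sec_model}

The fleet serves drivers $i=1,\dots,n$, who travel every day between one origin
and one destination. A \emph{pattern} $m$ consists of non-negative integer route
flows $q^m_r$ with sum $n$, and the resulting route travel times $\tau^m_r$.
These times do not depend on which driver takes which route. Nothing else is
assumed about the road network. A \emph{mixed routing} uses patterns
$m=1,\dots,M$ with probabilities $p_m>0$. It is \emph{deterministic} if $M=1$.

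\begin{definition}[Slots]
List each time $\tau^m_r$ exactly $q^m_r$ times and sort the list. The result
$t^m_1\le\dots\le t^m_n$ is the \emph{slot vector} of pattern $m$. Put
\[
\bar t=\sum_m p_mt^m,\qquad D=\max_m\,(t^m_n-t^m_1).
\]
The routing is \emph{homogeneous} if all patterns have the same slot vector.
\end{definition}

Deterministic routings are homogeneous. So is the mixed routing of
\cite[Section 6.3]{JKW}, whose two patterns are mirror images.

\begin{definition}[Feasible offer profile]
An offer profile $T\in\mathbb R^n$ is \emph{feasible} if there are assignment
plans $\mu^m(i,r)\ge0$ with
\[
\sum_r\mu^m(i,r)=1,\qquad \sum_i\mu^m(i,r)=q^m_r,\qquad
\sum_mp_m\sum_r\mu^m(i,r)\,\tau^m_r=T_i .
\]
\end{definition}

For $M=1$ this is the notion of \cite{JKW} for atomic drivers.

\begin{definition}[Split, online scheme, lag]
A \emph{split} of $T$ is a family of vectors $T^1,\dots,T^M$ with
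$\sum_mp_mT^m=T$. An \emph{online scheme} chooses on day $j$, knowing the
patterns $m_1,\dots,m_j$, a bijection $\pi_j$ from drivers to slots. The
\emph{lag} of driver $i$ after $J$ days is
\[
L_i(J)=\sum_{j=1}^J\Bigl(t^{m_j}_{\pi_j(i)}-T^{m_j}_i\Bigr).
\]
\end{definition}

Since $\pi_j$ is a bijection, the route flows are exact on every day. If
$T^m=T$ for all $m$, the lag is the driver's total travel time minus $JT_i$.

\subsection{Research questions}
\begin{itemize}
\item[\bf(Q1)] Can every feasible profile be delivered with a lag bounded by a
universal multiple of $D$?
\item[\bf(Q2)] Does such a bound survive when the patterns are unpredictable?
\item[\bf(Q3)] How soon can the experience of every driver confirm that the fleet
is no worse than an HDV?
\end{itemize}
We answer (Q1) and (Q2) in Section~\ref{Sec_greedy}, and give a bound for (Q3)
under homogeneous routing in Section~\ref{Sec_discount}.

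\section{Exchange networks and assignment schemes}
\label{Sec_networks}

Two drivers can share two routes in any proportion by keeping a single account of
who owes time to whom. We build schemes for $n$ drivers by connecting such
two-party arrangements.

\begin{definition}[Exchange network]
An \emph{exchange network} consists of $n$ wires, one starting at each slot, a
finite sequence of \emph{gates}, and a bijection between the ends of the wires
and the drivers. A gate joins an ordered pair of distinct wires and has a weight
$w\in[0,1]$. A vector $y$ placed on the slots can be passed through the network
in two modes.
\begin{enumerate}
\item[i)] In \emph{averaging mode} a gate maps the values $(u,v)$ on its wires
to $((1-w)u+wv,\;wu+(1-w)v)$. The drivers receive $Sy$, where $S$ is a doubly
stochastic matrix determined by the network. If $St=x$, we speak of a
\emph{network for $(x,t)$}.
\item[ii)] In \emph{switching mode} a gate outputs $(u,v)$ or $(v,u)$, so each
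driver receives one slot. The gate keeps an account $\varepsilon$, initially
$0$. Output $(u,v)$ adds $w(u-v)$ to the account, and output $(v,u)$ adds
$-(1-w)(u-v)$. The gate takes the option which leaves $|\varepsilon|$ smaller,
and outputs $(u,v)$ in case of a tie.
\end{enumerate}
\end{definition}

\begin{definition}[Load, mean depth]
Give each gate $g$ a cost $\Delta_g\ge0$. Every wire starts with \emph{load} $0$,
and a gate $g$ of weight $w$ changes the loads $(c,c')$ on its wires to
\begin{equation}
\label{eq_load}
\bigl(\Delta_g+(1-w)c+wc',\;\;\Delta_g+wc+(1-w)c'\bigr).
\end{equation}
The load of a driver is the final load on that driver's wire. When all costs
equal $1$, we call it the \emph{mean depth}.
\end{definition}

The mean depth is the expected number of gates met by a walk which goes back from
the driver to the slots and changes wires at each gate with probability $w$.

\begin{proposition}[Load controls lag]
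\label{Prop_lag}
Run a network in switching mode on vectors $y^1,y^2,\dots$, keeping the accounts
from day to day, and let $\pi_j$ be the assignment on day $j$. Suppose the two
values entering gate $g$ never differ by more than $\Delta_g$. If driver $i$ has
load $c_i$, then for every $J$
\[
\Bigl|\sum_{j=1}^J\bigl(y^j_{\pi_j(i)}-(Sy^j)_i\bigr)\Bigr|\le\frac{c_i}{2}.
\]
\end{proposition}

\begin{proof}
The account of $g$ stays in $[-\Delta_g/2,\Delta_g/2]$. Indeed, its old value
lies between the two candidates for the new value, and these are
$|u-v|\le\Delta_g$ apart. If the old value is in the interval, the candidates
cannot both be outside it.

Fix $J$. At any point of a wire, let $E$ be the sum over days $1,\dots,J$ of the
value in switching mode minus the value in averaging mode. At the slots $E=0$.
Under either option, the amount added to the account is the first output minus
$(1-w)u+wv$, and the sum of the outputs is $u+v$. Hence a gate whose account
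after day $J$ is $\varepsilon$ changes $(E,E')$ to
\[
\bigl((1-w)E+wE'+\varepsilon,\;\;wE+(1-w)E'-\varepsilon\bigr).
\]
Comparing with \eqref{eq_load}, induction along the gates shows that $|E|$ is
everywhere at most half the load.
\end{proof}

\begin{remark}
Using few gates is not enough. If one wire meets each of the others in turn, in
gates of very small weight, its mean depth is close to $n-1$.
\end{remark}

\section{Greedy algorithm for delivering an offer profile with bounded lag}
\label{Sec_greedy}

For sorted $t\in\mathbb R^n$ write $F(k)=t_1+\dots+t_k$. For $x\in\mathbb R^n$
and a set $A$ of drivers write $x(A)=\sum_{i\in A}x_i$. We write $x\prec t$, and
call $(x,t)$ a \emph{block}, if
\begin{equation}
\label{eq_major}
x(A)\ge F(|A|)\quad\text{for every }A,\qquad
\text{with equality when $A$ is the set of all drivers.}
\end{equation}
It suffices to test the $k$ smallest entries of $x$ for each $k$. This is the
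initial section criterion of \cite{JKW}. The set $\{x:x\prec t\}$ is convex and
invariant under permutations, so it is preserved by averaging gates.

We construct networks backwards, by moving two offers apart until the block
falls into two independent parts.

\begin{definition}[Loose and stiff pairs]
Let $a\ne b$ be drivers of a block with $x_a\le x_b$. To \emph{spread} the pair
by $s\ge0$ is to replace $(x_a,x_b)$ by $(x_a-s,x_b+s)$. By \eqref{eq_major}, the
result is a block exactly when $s$ is at most
\[
\sigma(a,b)=\min\{x(A)-F(|A|):\ a\in A,\ b\notin A\}.
\]
The pair is \emph{loose} if $\sigma(a,b)\ge x_b-x_a$, and \emph{stiff} otherwise.
\end{definition}

\begin{proposition}[Basic operations on blocks]
\label{Prop_ops}
Let $(x,t)$ be a block with $n\ge2$.
\begin{enumerate}
\item[i)] \emph{Cutting at $(a,b)$.} Let $x'$ result from spreading the pair by
$s=\sigma(a,b)$, let $A$ attain the minimum, and put $k=|A|$. Then $x'$ on $A$
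with slots $1,\dots,k$, and $x'$ off $A$ with slots $k+1,\dots,n$, are blocks.
Networks for these blocks, followed by a gate on the wires of $a,b$ with weight
\[
w=\frac{s}{x_b-x_a+2s}\qquad(w=\tfrac12\text{ if the denominator is }0),
\]
form a network for $(x,t)$. Always $w\le\frac12$, and $w\ge\frac13$ if the pair
is loose.
\item[ii)] \emph{Removing a driver $d$.} Choose $r$ with
$t_r\le x_d\le t_{r+1}$. Let $t^\circ$ be $t$ with these two entries replaced by
the single entry $u=t_r+t_{r+1}-x_d$, and let $x^\circ$ be $x$ without $d$. Then
$(x^\circ,t^\circ)$ is a block. A gate mapping $(t_r,t_{r+1})$ to $(x_d,u)$,
followed by a network for $(x^\circ,t^\circ)$, forms a network for $(x,t)$.
\item[iii)] In i), a stiff pair which avoids $a,b$ and lies in one of the new
blocks is stiff in that block. In ii), a stiff pair which avoids $d$ is stiff in
$(x^\circ,t^\circ)$.
\end{enumerate}
\end{proposition}

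\begin{proof}
i) We have $x'\prec t$ and $x'(A)=F(k)$, which gives the first block. For $C$
disjoint from $A$,
\[
x'(C)=x'(A\cup C)-F(k)\ge F(k+|C|)-F(k),
\]
with equality for the complement of $A$. This gives the second block. The gate
moves each of $x_a-s$ and $x_b+s$ towards the other by $w(x_b-x_a+2s)=s$, so it
restores $x$. The bounds on $w$ follow from $x_b-x_a\ge0$ and, for a loose pair,
$x_b-x_a\le s$.

ii) By \eqref{eq_major} for $\{d\}$ and its complement, $t_1\le x_d\le t_n$. So
$r$ and the gate exist. Since $t_r\le u\le t_{r+1}$, the vector $t^\circ$ is
sorted. The sum of its first $k$ entries is $F(k)$ for $k<r$ and $F(k+1)-x_d$ for
$k\ge r$. For a set $C$ of $k$ drivers other than $d$, apply \eqref{eq_major} to
$C$ in the first case and to $C\cup\{d\}$ in the second. The totals agree.

iii) Suppose a pair $(e,f)$ as in the statement can be spread by $x_f-x_e$ in the
smaller block, and do so. In case i), any set $C$ of drivers from the two blocks
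then has a total at least that of some $|C|$ distinct slots. The combined vector
is therefore $\prec t$, and stays so after the gate on $a,b$. In case ii), put
$x_d$ back. Any set $C$ has a total at least that of some $|C|$ entries of
$(t^\circ,x_d)$. This is at least $F(|C|)$, because $(t^\circ,x_d)$ arises from
$t$ by a gate. In both cases $x$ with $(e,f)$ spread by $x_f-x_e$ is $\prec t$.
So the pair was loose in $(x,t)$.
\end{proof}

A loose pair gives a gate which mixes its inputs substantially, and so dilutes a
large load with a small one. Algorithm~\ref{Alg} uses loose pairs for as long as
they are available. It turns out that their absence also helps, since further
cuts then preserve the order of the offers in every block of three or more
drivers.

\begin{algorithm}[ht]
\caption{Construction of a network for a block $(x,t)$}
\label{Alg}
Each procedure returns a single wire if $n=1$. Otherwise it labels the drivers so
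that $x_1\le\dots\le x_n$, keeping the previous order among equal offers, and
proceeds as follows. The returned networks are assembled by
Proposition~\ref{Prop_ops}.

\medskip
$\mathrm{STIFF}(x,t)$. Choose $k\in\{1,\dots,n-1\}$ minimizing
$g_k=x_1+\dots+x_k-F(k)$. Cut at $(k,k+1)$ with $A=\{1,\dots,k\}$. Call STIFF on
both blocks.

\medskip
$\mathrm{FIXED}(x,t)$. If two consecutive drivers form a loose pair, cut there and
call FIXED on both blocks. Otherwise call $\mathrm{STIFF}(x,t)$.

\medskip
$\mathrm{MIXED}(x,t,d)$, where $d$ is a \emph{protected} driver. If two drivers
$a,b$, consecutive in the list without $d$, form a loose pair, cut there and call
MIXED on both blocks. In the block containing $d$, protect $d$. In the other
block, protect the one of $a,b$ that it contains. If there is no such pair,
remove $d$ and call $\mathrm{STIFF}(x^\circ,t^\circ)$.
\end{algorithm}

\begin{proposition}[Correctness and running time]
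\label{Prop_time}
Each procedure returns a network for $(x,t)$ with $n-1$ gates, using $O(n^3)$
arithmetic operations and comparisons.
\end{proposition}

\begin{proof}
In STIFF, every non-empty proper set $C$ has $x(C)-F(|C|)\ge g_{|C|}\ge g_k$.
Therefore
\begin{equation}
\label{eq_minslack}
\sigma(a,b)\ge g_k\quad\text{for all pairs},\qquad \sigma(k,k+1)=g_k,
\end{equation}
and $\{1,\dots,k\}$ attains the latter minimum. Thus all steps are operations
from Proposition~\ref{Prop_ops}. Each operation uses one gate, and induction
gives $n-1$ gates in all. For a fixed size of $A$, the minimum defining
$\sigma(a,b)$ is attained by $a$ together with the smallest offers other than
$x_a,x_b$. So $\sigma(a,b)$ is computed from the sorted list in $O(n)$ steps.
There are $O(n)$ calls, each testing fewer than $n$ pairs.
\end{proof}

\begin{proposition}[Shallow networks]
\label{Prop_depth}
Let $(x,t)$ be a block with $x$ sorted.
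\begin{enumerate}
\item[i)] Suppose the pairs $(l,l+1)$ with $2\le l\le n-2$ are stiff. Then STIFF
gives mean depth at most $2$ to drivers $1$ and $n$, and at most $3$ to the
others.
\item[ii)] MIXED gives mean depth at most $1$ to the protected driver, and at
most $4$ to the others.
\item[iii)] In the network returned by FIXED, let the cost of a gate be the
difference between the largest and smallest slot of the block at whose cut the
gate was created. Then every driver has load at most $3(t_n-t_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each part is proved by induction on $n$. For $n=1$ all loads are $0$.

i) Let $k$ be the chosen index and $s=g_k$. The lower block has offers
$x_1,\dots,x_{k-1},x_k-s$. We check that it satisfies the hypothesis, with drivers
$1$ and $k$ at its ends. For $k\le2$ this is automatic, whatever the order of the
offers. For $k\ge3$ we have $2\le k-1\le n-2$, so $(k-1,k)$ is stiff. By
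\eqref{eq_minslack},
\[
x_k-x_{k-1}>\sigma(k-1,k)\ge s .
\]
Hence the lower block is still sorted. Its pairs $(l,l+1)$ with $2\le l\le k-2$
avoid $k$ and $k+1$, so they are stiff by Proposition~\ref{Prop_ops}iii.
Symmetrically, the upper block satisfies the hypothesis, with drivers $k+1$ and
$n$ at its ends. Here, if $n-k\ge3$, we use the stiffness of $(k+1,k+2)$.

By induction, before the last gate the drivers $1,k,k+1,n$ have mean depth at
most $2$, and the others at most $3$. The last gate affects only $k$ and $k+1$,
and leaves each with at most $1+2=3$. If $k=1$, driver $1$ is alone in the lower
block and enters the gate with mean depth $0$. This driver leaves it with at most
$1+2w\le2$. The same holds for driver $n$ if $k+1=n$.

ii) Suppose MIXED cuts at a loose pair $(a,b)$. The last gate affects only $a$ and
$b$, so the bounds for all other drivers, including $d$, follow by induction. One
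of $a,b$ is protected in its block. The two mean depths entering the gate are
thus at most $1$ and at most $4$, in some order. Since $w$ and $1-w$ both lie in
$[\frac13,\frac23]$, each outgoing mean depth is at most
\[
1+\tfrac13\cdot1+\tfrac23\cdot4=4 .
\]
Suppose instead that MIXED removes $d$. Then $d$ meets exactly one gate. All
consecutive pairs of $(x^\circ,t^\circ)$ are stiff by
Proposition~\ref{Prop_ops}iii, so i) bounds the mean depths in its network by $3$.
In the full network, one wire enters this subnetwork with load $1$ in place of
$0$. As \eqref{eq_load} takes convex combinations of incoming loads, every later
load rises by at most $1$.

iii) Put $R=t_n-t_1$. If FIXED calls STIFF, then all consecutive pairs are stiff
and every gate costs at most $R$, so i) gives loads at most $3R$. Otherwise FIXED
cuts at a loose pair into blocks whose slot ranges $R_1=t_k-t_1$ and
$R_2=t_n-t_{k+1}$ satisfy $R_1+R_2\le R$. Drivers outside the pair have load at
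most $3R_1$ or $3R_2$. Each driver in the pair has load at most
\[
R+\tfrac23\,(3R_1+3R_2)\le3R. \qedhere
\]
\end{proof}

\begin{theorem}[Feasibility is equivalent to bounded lag]
\label{Th_main}
Consider a mixed routing of $n$ drivers as in Section~\ref{Sec_model}. For an
offer profile $T$, the following are equivalent.
\begin{enumerate}
\item[i)] $T$ is feasible.
\item[ii)] $T\prec\bar t$. That is, the $k$ smallest offers sum to at least
$\bar t_1+\dots+\bar t_k$ for every $k$, with equality for $k=n$.
\item[iii)] There are a split of $T$ and an online scheme such that, for every
sequence of patterns,
\[
|L_i(J)|\le2D\qquad\text{for all drivers $i$ and all $J\ge1$.}
\]
\end{enumerate}
If the routing is homogeneous, in particular if it is deterministic, then in iii)
one can take $T^m=T$ and obtain
\begin{equation}
\label{eq_hom}
\Bigl|\sum_{j=1}^Jt^{m_j}_{\pi_j(i)}-JT_i\Bigr|\le\tfrac32D .
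\end{equation}
Given $T$ and $\bar t$, either scheme is constructed in $O(n^3)$ operations and
then needs $O(n)$ operations per day.
\end{theorem}

\begin{proof}
\emph{i)$\to$ii).} Under $\mu^m$, a set $A$ of $k$ drivers places total mass $k$
on the routes, at most $q^m_r$ of it on route $r$. Its total travel time is
therefore at least $t^m_1+\dots+t^m_k$, with equality for $k=n$. Average over $m$.

\emph{iii)$\to$ii).} Use pattern $m$ on every day. Each daily vector
$(t^m_{\pi_j(i)})_i$ is $\prec t^m$, and the averages of these vectors converge to
$T^m$. Hence $T^m\prec t^m$. Again average the inequalities over $m$.

\emph{ii)$\to$i) and iii).} Run $\mathrm{MIXED}(T,\bar t,d)$ with any driver $d$.
Let $S$ be the matrix of the network and put $T^m=St^m$. This is a split, because
$\sum_mp_mT^m=S\bar t=T$. Let $\mu^m(i,r)$ be the sum of $S_{ik}$ over the slots
$k$ which belong to route $r$ in pattern $m$. Since $S$ is doubly stochastic,
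these plans prove i).

On day $j$, pass $t^{m_j}$ through the network in switching mode. The values
entering any gate are two entries of $t^{m_j}$, so they differ by at most $D$. With
all costs equal to $D$, Proposition~\ref{Prop_depth}ii bounds the loads by $4D$.
Proposition~\ref{Prop_lag} gives iii).

For homogeneous routing $t^m=\bar t$ for all $m$, and we run
$\mathrm{FIXED}(T,\bar t)$ instead. A gate created at the cut of a block receives
only values from the slots of that block. So the costs of
Proposition~\ref{Prop_depth}iii satisfy the hypothesis of
Proposition~\ref{Prop_lag}, and \eqref{eq_hom} follows. The operation counts
follow from Proposition~\ref{Prop_time}.
\end{proof}

The argument for iii) uses only the range of the daily vectors. It therefore also
covers exogenous variation of travel times, provided that each day's times are
known before that day's assignment.

\begin{corollary}
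For every block $(x,t)$ there are a doubly stochastic matrix $S$ with $St=x$ and an
online choice of bijections $\pi_j$ with the following property. For any vectors
$y^1,y^2,\dots\in\mathbb R^n$ with $\max_ky^j_k-\min_ky^j_k\le D$ for every $j$,
\[
\Bigl|\sum_{j=1}^J\bigl(y^j_{\pi_j(i)}-(Sy^j)_i\bigr)\Bigr|\le2D
\qquad\text{for all $i$ and $J$.}
\]
\end{corollary}

\begin{remark}
For non-homogeneous routing the lag is measured against the targets $T^m$, and
not against $JT_i$. This is necessary, as the total travel time of the fleet may
depend on the patterns drawn. Since $T^m-T=S(t^m-\bar t)$, our scheme satisfies
\[
\Bigl|\sum_{j=1}^Jt^{m_j}_{\pi_j(i)}-JT_i\Bigr|
\le2D+\max_k\Bigl|\sum_{j=1}^J\bigl(t^{m_j}_k-\bar t_k\bigr)\Bigr| ,
\]
where the last term depends on the draws alone.
\end{remark}

\section{Fleet discount factors and finite-time guarantees}
\label{Sec_discount}

In the utility model of \cite{JKW}, driver $i$ has a discount factor
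$\gamma_i>0$ and has no incentive to leave the fleet if $\gamma_iT_i\le t_{\min}$.
Here $t_{\min}$ is the least expected travel time of a route, as faced by an HDV.
So the operator must respect the ceilings $b_i=t_{\min}/\gamma_i$. Label the
drivers so that $b_1\le\dots\le b_n$, and put
\[
\eta=\max_{1\le k\le n}\;\frac1k\sum_{l=1}^k(\bar t_l-b_l).
\]

\begin{proposition}[Full market share in finite time]
\label{Prop_share}
\leavevmode
\begin{enumerate}
\item[i)] A mixed routing admits a feasible profile $T\le b$ if and only if
$\eta\le0$.
\item[ii)] Let the routing be homogeneous, and let
$X(J)=\max_i\sum_{j\le J}\bigl(t^{m_j}_{\pi_j(i)}-b_i\bigr)$ be the largest
accumulated excess over a ceiling. Every scheme has $X(J)\ge J\eta$ for all $J$,
and some online scheme has $X(J)\le J\eta+\frac32D$ for all $J$.
\end{enumerate}
In particular, if the routing is homogeneous and $\eta<0$, this scheme keeps every
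driver's experienced mean travel time at or below the ceiling for all
$J\ge3D/(2|\eta|)$.
\end{proposition}

\begin{proof}
Let $F$ denote the partial sums of $\bar t$. The first $k$ of the numbers
$b_i+\eta$ sum to at least $F(k)$. By continuity there is $c$ such that
$T_i=\min\{b_i+\eta,c\}$ has total $F(n)$. Let $k_0$ be the number of $i$ with
$b_i+\eta<c$. The inequality $T_1+\dots+T_k\ge F(k)$ holds for $k\le k_0$ and for
$k=n$. Between $k_0$ and $n$ its left side is affine in $k$ and its right side is
convex, so it holds there too. Thus $T$ is feasible and $T_i\le b_i+\eta$.

If $\eta\le0$, then $T\le b$. Conversely, a feasible profile below $b$ forces
$b_1+\dots+b_k\ge F(k)$ for all $k$, that is, $\eta\le0$. This proves i).

The upper bound in ii) is \eqref{eq_hom} applied to $T$. For the lower bound, take
$k$ attaining $\eta$. On each day, drivers $1,\dots,k$ together travel for at least
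$F(k)=b_1+\dots+b_k+k\eta$. After $J$ days one of them has excess at least $J\eta$.
\end{proof}

\section{Illustrative examples}
\label{Sec_examples}

\subsection{Four drivers and three routes}
Take the flows $(2,1,1)$ and the plan of \cite[Example 3.9]{JKW}, and give the
routes times $10,20,30$. Then $t=(10,10,20,30)$ and $T=(23,24,13,10)$. The offers
$23,24$ form a loose pair, which FIXED spreads to $17,30$ with a gate of weight
$6/13$. In the remaining block, with offers $10,13,17$, both consecutive pairs are
stiff. STIFF separates the offer $10$ by a gate of weight $0$, and spreads $13,17$
to $10,20$ with a gate of weight $3/10$. Switching mode gives these travel times.
\begin{center}
\begin{tabular}{c|cccccccccc}
Day&1&2&3&4&5&6&7&8&9&10\\\hline
Driver 1&20&30&20&20&30&10&30&30&10&30\\
Driver 2&30&10&30&30&20&30&20&20&30&20\\
Driver 3&10&20&10&10&10&20&10&10&20&10\\
Driver 4&10&10&10&10&10&10&10&10&10&10
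\end{tabular}
\end{center}
The largest absolute lag is $8$. The schedule in \cite[Table 1]{JKW}, which was not
designed to control lag, reaches $35$ with the same route times.

\subsection{Reordering a given decomposition is not enough}
The scheme of \cite{JKW} writes a plan as an average of daily assignments and then
uses these with the right frequencies. For some decompositions every order is bad.

Let $H$ be a Hadamard matrix of order $N\ge4$ whose first column consists of ones.
For each other column $c$ take a pair of drivers, so $n=2(N-1)$. Two routes carry
$N-1$ drivers each and differ in time by $D$, and everybody is offered the
midpoint. In assignment $z$, the first driver of pair $c$ takes the slow route if
$H_{zc}=1$, and the second does otherwise. The average of these $N$ assignments
delivers the offers. Suppose assignment $z$ is used $a_z$ times in the first
$J=N/2$ days. The first driver of pair $c$ has lag $\frac D2(H^{\mathsf T}a)_c$,
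and
\[
\sum_{c\ge2}(H^{\mathsf T}a)_c^2=N\sum_za_z^2-J^2\ge NJ-J^2=N^2/4 .
\]
So some absolute lag is at least $D\sqrt N/4$.

\subsection{Mixed routing}
Take the routing of \cite[Section 6.3]{JKW} with ten drivers. Flows $(9,1)$ and
$(1,9)$ are equally likely, and the crowded and uncrowded routes take $1.9$ and
$1.1$. Both routes have expected time $t_{\min}=1.5$, whereas
$\bar t=(1.1,1.9,\dots,1.9)$ and $D=0.8$. Let the discount factors be $1.1$, $0.85$
and, for the other eight drivers, $0.7$. Then $\eta\approx-0.064$, attained at
$k=2$. By Proposition~\ref{Prop_share}, every driver's experienced mean can be kept
below the ceiling from day $19$ on, whichever route is crowded on each day.

\subsection{A lower bound}
Let one slot be slower by $D$ than the other $n-1$, and offer everybody the mean.
Whoever takes the slow slot on day $1$ has lag $(1-1/n)D$. Hence neither $\frac32$
nor $2$ in Theorem~\ref{Th_main} can be replaced by a constant below $1$.

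\begin{openproblem}
Find the best constants in Theorem~\ref{Th_main}. Is lag $D$ always attainable under
deterministic routing, as it is for equal offers and for two routes?
\end{openproblem}

\section{Discussion}
\label{Sec_discussion}

For a fixed set of drivers and finitely many patterns, we have shown the following.
\begin{itemize}
\item Every feasible offer profile is produced by a network of $n-1$ pairwise
exchanges of mean depth at most four.
\item Feasibility is equivalent to online delivery with lag at most $2D$ for a
suitable split. For homogeneous routing the offers themselves are delivered with
lag at most $\frac32D$.
\item For homogeneous routing, the smallest possible worst excess over the drivers'
ceilings after $J$ days lies between $J\eta$ and $J\eta+\frac32D$.
\end{itemize}
These bounds place no restriction on the sequence of patterns. A fleet using mirrored
patterns can thus keep its members' accumulated travel times close to its promises
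while the daily conditions remain unpredictable for everybody else. Within this
model, the need to keep its promises does not deter the strategies about which
\cite{JKW} warns.

Besides the best constants, two directions remain.
\begin{itemize}
\item Our networks are built for a fixed membership. It would be useful to repair them,
with little added lag, when drivers join or leave.
\item We control travel time only, and not the route frequencies of a prescribed plan.
Individual route preferences would need a new idea, since one account per gate
suffices only when both parties value an exchange equally.
\end{itemize}

\appendix
\section{Infinitesimal drivers}

The feasibility theorem of \cite{JKW} also allows a continuum of drivers. Let them form
an interval $[0,n]$ with Lebesgue measure, let flows be real, and let offers and
targets be bounded and measurable. The slot vector $t^m$ becomes the non-decreasing
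step function which equals $\tau^m_r$ on an interval of length $q^m_r$. Sums over
drivers and slots become integrals. A daily assignment is a measurable map from
drivers to routes with the prescribed flows.

\begin{proposition}[Continuum version]
In this setting conditions i)--iii) of Theorem~\ref{Th_main} remain equivalent, with
iii) required for almost every driver. The bound $2D$ can be replaced by $\frac32D$
for every mixed routing.
\end{proposition}

We use two known results. First, for a single pattern, condition ii) implies the
existence of a measurable assignment plan (\cite[Theorem 4.3]{JKW}, see also
\cite{Strassen}). The second is the purification theorem of Dvoretzky, Wald and
Wolfowitz \cite{DWW}. Given finitely many integrable $\mathbb R^K$-valued functions
$f_l$ on an interval and measurable weights $\lambda_l\ge0$ with $\sum_l\lambda_l=1$, it
provides a measurable partition $(G_l)$ with $\int_{G_l}f_l=\int\lambda_lf_l$ for all
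$l$. The priority rule in Step 2 is of the kind used in divisor methods of apportionment.

\begin{proof}
The implications i)$\to$ii) and iii)$\to$ii) are proved as before. Assume ii).

\emph{Step 1: two bands per driver.} Cut the slots into finitely many intervals, called
bands, each lying within one route in every pattern. Regard the bands as routes with
times $\bar t$. The first result gives probability vectors $\mu(i,\cdot)$ on the bands
with mean time $T_i$, whose integral is the vector of band lengths. (Bands of equal time
can be merged for this purpose and then shared proportionally.)

The probability vectors with mean $T_i$ form a polytope. Each of its vertices is
supported on at most two bands and is determined by its support. Write $\mu(i,\cdot)$ as
a convex combination of these vertices, indexed by their supports; compare
\cite[Proposition B.1]{JKW}. Taking the lexicographically smallest weights makes the
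choice measurable. Purification assigns one vertex to each driver without changing the
band totals. Let $T^m_i$ be the mean of $t^m$ under this vertex. This gives a split of
$T$, and the corresponding plans prove i).

Drivers with one band stay in it and have no lag. Consider the drivers who share bands
$a<b$, and let $h(i)\in(0,1)$ be the share of $b$. On day $j$ we must send to $b$ a set
$H_j$ of these drivers of measure $\int h$. Their lags are then
\[
L_i(J)=\sum_{j\le J}d_j\bigl(\mathbf 1_{H_j}(i)-h(i)\bigr),\qquad
d_j=t^{m_j}_b-t^{m_j}_a\in[0,D].
\]
We may solve this problem separately on the parts of any countable partition, ignoring
null parts. Replacing $h$ by $1-h$ and $H_j$ by its complement only changes the sign of
the lag, so we may assume $h\le\frac12$. Countably many intervals $[\alpha,\beta]$ with
\[
0<\alpha\le\beta\le\tfrac12,\qquad \beta/\alpha\le\min\{\tfrac32,\,2(1-\beta)\}
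\]
cover $(0,\frac12]$, one of them being the single point $\frac12$. So it suffices to
treat a part on which $\alpha\le h\le\beta$. Normalize its measure to $1$ and put
$\bar h=\int h$.

\emph{Step 2: the daily rule.} Let
\[
V_J=\sum_{j\le J}d_j,\qquad
\kappa_i(J)=\frac1{h(i)}\sum_{j\le J}d_j\mathbf 1_{H_j}(i),
\]
so that $L_i(J)=h(i)(\kappa_i(J)-V_J)$. On day $J$, let $\theta_J$ be the least number
for which $\{i:\kappa_i(J-1)\le\theta_J\}$ has measure at least $\bar h$. Choose $H_J$ of
measure $\bar h$ with $\kappa_i(J-1)\le\theta_J$ on $H_J$ and $\kappa_i(J-1)\ge\theta_J$
off it. This rule is online, and $\int h\,\kappa(J)=\bar hV_J$ for every $J$.

\emph{Step 3: the lower bound.} The $\kappa_i$ never decrease, so
$0\le\theta_1\le\theta_2\le\cdots$. Considering the last day, if any, on which $i$ was
chosen gives $\kappa_i(J)\le\theta_J+D/h(i)$. Multiplying by $h$ and integrating, we get
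$\theta_J\ge V_J-D/\bar h$. A driver outside $H_J$ therefore has
\begin{equation}
\label{eq_key}
\kappa_i(J)-V_J\ge-D/\bar h .
\end{equation}
For a driver in $H_J$, the quantity $\kappa_i-V$ does not decrease on day $J$. By
induction \eqref{eq_key} holds for all drivers and days. Hence
$L_i(J)\ge-\beta D/\alpha\ge-\frac32D$.

\emph{Step 4: the upper bound.} Put $K=\theta_J-V_{J-1}$. If $K>0$, integrate separately
off $H_J$ and on $H_J$, using \eqref{eq_key} on the latter:
\[
0=\int h\,\bigl(\kappa(J-1)-V_{J-1}\bigr)\ge(1-\bar h)\alpha K-\beta D .
\]
So in all cases $K\le\beta D/(\alpha(1-\beta))\le2D$. A driver in $H_J$ thus has
$L_i(J)\le2Dh(i)+(1-h(i))d_J\le\frac32D$. The lags of the other drivers do not increase
on day $J$, and induction completes the proof.
\end{proof}

\end{document}
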